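# Combinatorial optimization with random max-linear objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of minimizing the maximum of $p$ linear functions over a set $S\subseteq\{0,1\}^n$, for fixed $p\ge2$. The costs are independent random numbers in $[0,1]$. Their densities are bounded by $\phi$ and may depend on the variable, but not on the objective. Put $M=n^{(p+2)/(2p+2)}\phi^{p/(p+1)}$.

For every $S$, best-first branch and bound with the Lagrangean bound needs only $\exp(O(M\log n))$ nodes, with any prescribed probability less than 1. For every fixed $\phi\ge2$ this is optimal up to the factor $\log n$. Under the randomized exponential time hypothesis, there are sets with a polynomial single-objective algorithm on which every method needs time $\exp(\Omega(M))$.

Under the same hypothesis, listing the efficient solutions can take time $\exp(\Omega(n))$. We also show that the min-max $s$-$t$ cut problem in multigraphs remains hard when all costs are independent and uniform on $[0,1]$, unless NP = RP.

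## 1. Introduction

Let $S\subseteq\{0,1\}^n$ be nonempty and let $c^1,\dots,c^p$ be cost vectors. The *max-linear combinatorial optimization* (MLCO) problem is

$$f^*:=\min_{x\in S}f(x),\qquad f(x):=\max\{c^1x,\dots,c^px\}.$$

Chung, Hamacher, Maffioli and Murty [7] studied it for sets over which one linear function is easy to minimize. They proved NP-hardness for $p=2$ and indicated two solution methods. One searches the efficient solutions. The other is branch and bound with the Lagrangean bound

$$L_1(S):=\max_{\pi\ge0,\ \sum\pi_q=1}\ \min_{x\in S}\ \sum_q\pi_qc^qx. \tag{1.1}$$

They did not analyze the running time of either method. We ask how much a single-objective algorithm is worth when $S$ is arbitrary and the objectives are random.

Call an instance *$\phi$-random* if the costs $c_i^q$ are independent and, for each $i$, the costs $c_i^1,\dots,c_i^p$ have a common density on $[0,1]$ that is bounded by $\phi$. Thus the objectives are $p$ independent scenarios from one product distribution. Uniform costs are the case $\phi=1$. Throughout, $p\ge2$ is fixed and

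$$M:=n^{(p+2)/(2p+2)}\,\phi^{p/(p+1)}. \tag{1.2}$$

For $\phi=1$ this is $n^{2/3}$ with two objectives and $n^{5/8}$ with three. The exponent decreases as objectives are added.

The closest earlier results are of two kinds. Beier and Vöcking [4] and Röglin and Teng [18] obtain polynomial running times under bounded densities from suitable pseudopolynomial algorithms. A single-objective algorithm does not provide these: the min-max $s$-$t$ cut problem is strongly NP-hard for $p=2$ (see [1]). The converse theorem in [4] concentrates the densities around the numbers of a worst-case instance, so it does not cover identically distributed objectives.

Dey, Dubey and Molinaro [8] show that branch and bound is polynomial on random packing programs with a fixed number of constraints. Borst et al. [5,6] treat further distributions, and [5] bounds the tree size by $n^{O(1)}\exp(O(\sqrt{n\Gamma}))$, where $\Gamma$ is the integrality gap. These proofs use reduced costs over the whole cube $\{0,1\}^n$. For general $S$ the gap can be of order $\sqrt n$, and a bound of that form would give the exponent $n^{3/4}$.

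Section 2 proves the hardness of cuts with uniform costs and the lower bound $\exp(\Omega(M))$. The latter is unconditional for algorithms that know $S$ only through a single-objective solver. For general algorithms it assumes the *randomized exponential time hypothesis* (rETH, cf. [13]): for some $\varepsilon>0$, no randomized algorithm decides 3-SAT with $k$ variables in time $O(2^{\varepsilon k})$. Section 3 shows that the route through efficient solutions can take fully exponential time. Section 4 proves the upper bound $\exp(O(M\log n))$ for all $S$, all admissible densities and every rule for choosing the branching variable.

An algorithm may read the costs to any accuracy, paying for the digits it reads. Probabilities refer to the costs and to the algorithm's own random choices. The letter $C$ denotes constants depending only on $p$. We repeatedly use the bounded differences inequality [16]: if changing the $i$th of several independent arguments changes $H$ by at most $d_i$, then

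$$\Pr(|H-\mathrm EH|\ge t)\le2\exp\Bigl(-2t^2\Big/\sum d_i^2\Bigr). \tag{1.3}$$

## 2. Hardness results

A reduction has no control over the differences between the objectives. It can still exploit them. Variables that equal 1 in every solution create a random imbalance. A solution that offers many local choices can repair this imbalance, with diminishing returns. If such choices carry a price, the optimum uses an intermediate number of them, and this acts as a cardinality constraint.

**Theorem 2.1.** *Fix $\delta>0$. Let $S$ be the set of $s$-$t$ cuts of an undirected multigraph, and let all edge costs be independent and uniform on $[0,1]$. Unless* NP = RP, *no polynomial algorithm solves MLCO with probability at least $\delta$ on every multigraph.*

**Proof.** Let $Z$ be a standard normal vector in $\mathbb R^p$. Choose a rational $\theta>0$, and then a rational $\varepsilon\in(0,1/4]$, so that the following holds with probability greater than $1-\delta/4$. The largest entry of $\theta Z$ exceeds the mean of the entries by less than $1/100$, and exceeds every other entry by more than $4\varepsilon$.

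Given a graph $H$ on $N$ vertices and $k\le N$, it is NP-hard to distinguish whether $H$ has a clique of size $k$ or no clique of size at least $\varepsilon k$ [2]. We may assume that $N$ is large and $\varepsilon k\ge1$. Put $\ell=100N^8$ and $W=50N^5$. Replace each edge of $H$ by $W$ parallel edges. Add vertices $s,t$, joined by $n_0=\lceil12(\theta k\ell)^2\rceil$ parallel edges. For each vertex $v$ of $H$ add

- $\ell$ paths of length two from $v$ to $t$, with new middle vertices,
- $0.69\,\ell$ parallel edges from $s$ to $v$,
- $W(N-\deg v)$ parallel edges from $v$ to $t$.

Let $n_0/2+\beta_q$ be the total $q$th cost of the edges between $s$ and $t$. By the central limit theorem, with probability at least $1-\delta/4$ the largest entry $\beta_{\max}$ exceeds the mean $\bar\beta$ by at most $k\ell/100$, and exceeds all other entries by at least $4\varepsilon k\ell$. Fix such a $\beta$.

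Let $X$ be the set of vertices of $H$ on the side of $s$, and let $e(X)$ be the number of edges of $H$ inside $X$. A best cut with given $X$ contains one freely chosen edge from each path belonging to $X$, and no edge from the other paths. Let $P(X)$ be the minimum, over these choices, of

$$\max_q\bigl(\beta_q+\text{the $q$th cost of the chosen path edges}\bigr).$$

Its expectation depends only on $j=|X|$. Denote it by $\bar P(j)$, and put $\Psi(j)=\bar P(j)-0.345\,\ell j$.

Apart from path edges and edges between $s$ and $t$, the cut has
$$0.69\,\ell(N-|X|)+W(N|X|-2e(X))\le\ell N$$
edges. Apply (1.3), with deviation $N\sqrt\ell$, to $P(X)$ and to the $p$ costs of these edges. Except with probability $2(p+1)2^Ne^{-2N}$, the best value for every $X$ is within $20N^5$ of

$$n_0/2+0.345\,\ell N+\Psi(|X|)+\tfrac W2\bigl(N|X|-2e(X)\bigr). \tag{2.1}$$

Since $W>40N^5$, an optimal set $X^*$ maximizes $e(X)$ among the sets of its size.

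It remains to locate $|X^*|$. The minimum of two uniform numbers has mean $1/3$, so
$$\bar P(j)\ge\beta_{\max}+\ell j/3.$$
Equality holds for $j\le4\varepsilon k$, because the objective with the largest $\beta_q$ then attains the maximum for all choices. If $A,A'$ are independent averages of $p$ uniform numbers, then
$$\mathrm E\min(A,A')=\tfrac12-\tfrac12\mathrm E|A-A'|\ge\tfrac12-\tfrac12(6p)^{-1/2}>0.355.$$
Hence also $\bar P(j)\ge\bar\beta+0.355\,\ell j$. These bounds give

$$\begin{aligned}
\Psi(j)&\ge\beta_{\max}-0.012\,\varepsilon k\ell&&\text{for }j<\varepsilon k,\\
\Psi(j)&\le\beta_{\max}-0.022\,\varepsilon k\ell&&\text{for }j=\lceil2\varepsilon k\rceil,\\
\Psi(j)&\ge\beta_{\max}&&\text{for }j>k.
\end{aligned}$$

The margin is at least $N^8$, while the last term of (2.1) and the errors are $O(N^7)$. Thus $\varepsilon k\le|X^*|\le k$.

If $H$ has a clique of size $k$, then $X^*$ is therefore a clique of size at least $\varepsilon k$. An algorithm as in the theorem would find such a clique with probability at least $\delta/2$. □

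To obtain the exponent (1.2) we need a more economical construction. The idea of hiding a Boolean function at particular values of a weight function is used for matroids by Doron-Arad, Kulik and Shachnai [9]. Here an error-correcting code lets us hide it in wide intervals of weights, so that it survives the random costs.

There is a rational $\rho>0$ such that, for all large $m'$, some binary code of length $m'$ has $\lfloor\rho m'\rfloor$ message bits and can be encoded, and decoded from $\rho m'$ errors, in polynomial time (Justesen [14], with padding). Given a rational $\alpha\in(0,1/4)$ and a large integer $m$, put
$$m'=\lfloor\alpha m\rfloor,\qquad\gamma=\rho\alpha/4,\qquad g=\lceil\gamma m\rceil,$$
so that $2g\le\rho m'$. Let $\Phi$ be a Boolean function on the messages. Call $y\in\{0,1\}^m$ a *key* if at least one of the following holds:

- its weight $|y|=\sum y_i$ is divisible by $g$;
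- its first $m'$ bits are the codeword of a message $z$ with $\Phi(z)=1$.

Let $\ell$ and $B$ be positive integers. With each $i\le m$ associate $\ell$ *small groups* of $B$ variables and $2\ell$ *large groups* of $\ell^pB$ variables. A member of $S_\Phi$ is obtained from a key $y$ as follows. If $y_i=1$, set one variable to 1 in each small group of $i$. If $y_i=0$, do so in each large group of $i$. All other variables are 0. The solution determines its key.

**Lemma 2.2.** *Any rational linear function can be minimized over $S_\Phi$ in polynomial time with one evaluation of $\Phi$.*

**Proof.** Taking the cheapest variable in each group reduces the problem to minimizing some $wy$ over the keys. The best vector of each weight divisible by $g$ is found by sorting.

Let $y^0$ be the indicator vector of $\{i:w_i<0\}$, and decode its first $m'$ bits to a message $z$ (an arbitrary one if decoding fails). If $\Phi(z)=1$, replace these bits by the codeword of $z$. This gives the best key beginning with that codeword.

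A key $y$ beginning with any other codeword differs from $y^0$ in more than $2g$ positions. At least $g$ of these changes go in the same direction. Making a suitable number of those changes, and no others, turns $y^0$ into a vector of weight divisible by $g$. A change at position $i$ costs $|w_i|$, so this vector is at least as good as $y$. □

We now assign the costs. Put

$$\omega=\frac{(p!)^{1/p}}p\int_0^1(1-t^p)^B\,dt,\qquad\nu=\frac\omega{2\phi},\qquad D=\frac{m\ell\omega}\phi .$$

Then $\omega\le1$ and $C^{-1}B^{-1/p}\le\omega\le CB^{-1/p}$. Each variable receives the costs $\nu+U_q/\phi$, $q=1,\dots,p$, with its own uniform vector $U\in[0,1]^p$. For $\phi\ge2$ this is a $\phi$-random instance. For $b\in\mathbb R^p$ define

$$f_b(x)=\max_q\,(b_q+c^qx/D)-1.$$

In a finite description $\nu$ is rounded to polynomially many digits. This changes $f_b$ by less than $1/m$, which is absorbed in the error terms below.

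**Lemma 2.3.** *Fix $\delta\in(0,1)$. There are constants $\Lambda,\alpha,\ell,B_0,m_0$ and an open set $\Omega\subseteq\mathbb R^p$ with the following properties.*

(a) *If $Z$ is standard normal, then $\Pr(Z/\Lambda\in\Omega)>1-\delta/2$.*

(b) *Let $B\ge B_0$, $m\ge m_0$ and $b\in\Omega$, and let $\Phi$ be satisfiable. With probability at least $1-\delta/2$, the key of every minimizer of $f_b$ over $S_\Phi$ begins with the codeword of a satisfying message.*

**Proof.** Write $G$ for the geometric mean of the entries of a vector. Suppose that the entries of $b$ are not all equal. For $\tau\ge\max b_q$, the function $\tau\mapsto G(\tau\mathbf 1-b)$ starts at 0 and is strictly concave, with derivative decreasing from $\infty$ to 1. Let $\tau_b(a)$, $a\ge0$, be its inverse. Then
$$\psi_b(a):=\tau_b(a)-a/2$$
has a unique minimizer $a(b)>0$. The function $a(b)$ is continuous and positively homogeneous of degree one. In particular $a(Z)$ has no atoms.

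For $a>0$, let $\pi(b,a)$ be the probability vector with entries proportional to $1/(\tau_b(a)-b_q)$. For $\pi=\pi(b,a)$, substitution gives

$$b_q+aG(\pi)/\pi_q=\tau_b(a)\quad\text{for all }q,\qquad\pi b+paG(\pi)=\tau_b(a). \tag{2.2}$$

Choose an integer $\Lambda$, and then $\alpha$, so that $2\alpha<a(Z/\Lambda)<1/2$ with probability greater than $1-\delta/4$. This fixes $\gamma$. The nonconstant vectors $b$ with $2\alpha<a(b)<1/2$ and $a(b)\notin\gamma\mathbb Z$ form an open set. Choose an open $\Omega$ satisfying (a) whose closure is a compact subset of it. By compactness there is $\kappa>0$ such that, for all $b\in\Omega$,

$$\psi_b(j\gamma)\ge\psi_b(a(b))+\kappa\quad(0\le j\le1/\gamma,\ j\in\mathbb Z),\qquad\min_q\pi_q(b,a(b))\ge\kappa. \tag{2.3}$$

*One group.* Let $\pi$ be a positive probability vector, and let $T$ be the minimum of $\pi U$ over a small group. We have $\Pr(\pi U\le t)\le t^p/(p!\,G(\pi)^p)$, with equality for $t\le\min\pi_q$. Also $\pi U\le\max U_q$. Integrating the tails gives

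$$\mathrm ET\ge p\omega G(\pi),\qquad\mathrm E[T;\,T\le\min\pi_q]\le p\omega G(\pi),\qquad\mathrm ET^2\le C\omega^2. \tag{2.4}$$

Given $T=t\le\min\pi_q$, the minimizing vector $U^*$ is uniform on the simplex $\{U\ge0:\pi U=t\}$, so $U_q^*$ has mean $t/(p\pi_q)$. If $\min\pi_q\ge\kappa$, it follows that

$$\mathrm EU_q^*\le\omega G(\pi)/\pi_q+e^{-\kappa^pB/p!},\qquad\mathrm E(U_q^*)^2\le C\omega^2/\kappa^2. \tag{2.5}$$

In a large group, the minimum of $\max_qU_q$ has second moment at most $C\omega^2/\ell^2$. Finally, if a key has weight $am$, the terms $\nu$ contribute exactly $1-a/2$ to each $c^qx/D$.

*Keys of weight $jg$.* For $j=0$ we have $f_b(x)\ge\max b_q=\psi_b(0)$. For $1\le j\le1/\gamma$ take $\pi=\pi(b,j\gamma)$, and let $Y_i$ be the sum of the minima $T$ over the small groups of $i$. Average the objectives with weights $\pi$. By (2.2) and (2.4), every solution whose key has weight $jg$ satisfies

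$$f_b(x)\ge\psi_b(j\gamma)-\frac1{\gamma m}-\frac1{m\ell\omega}\sum_{i=1}^m|Y_i-\mathrm EY_i|.$$

The last term does not depend on the solution and has expectation at most $C/\sqrt\ell$. Apply Markov's inequality for each $j$. For large $\ell$ and $m$, with probability at least $1-\delta/4$, all solutions with key weight divisible by $g$ have $f_b(x)\ge\psi_b(a(b))+2\kappa/3$.

*A better solution.* Since $2\alpha<a(b)<1/2$, the codeword of a satisfying message extends to a key of weight $\lfloor a(b)m\rfloor$. Take $\pi=\pi(b,a(b))$. Choose the minimizer of $\pi U$ in each small group used by this key, and the minimizer of $\max U_q$ in each large group used. By (2.2) and (2.5), for every $q$,

$$\mathrm E\,(b_q+c^qx/D-1)\le\psi_b(a(b))+\frac1m+\frac C\ell+\frac{e^{-\kappa^pB/p!}}\omega ,$$

and the variance is at most $C/(\kappa^2m\ell)$. Choose $\ell$, then $B_0$, then $m_0$ large. Chebyshev's inequality gives $f_b(x)\le\psi_b(a(b))+\kappa/3$ with probability at least $1-\delta/4$.

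When both estimates hold, no minimizer has key weight divisible by $g$. This proves (b). □

**Theorem 2.4.** *Fix $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$, all integers $2\le\phi\le c\sqrt n$ and every Boolean function $\Phi$ of $\lfloor cM\rfloor$ variables, some $\phi$-random instance with $n$ variables has the following properties.*

(a) *Linear minimization over $S$ takes polynomial time and one evaluation of $\Phi$.*

(b) *If $\Phi$ is satisfiable, then with probability at least $1-\delta$ every optimal solution of MLCO can be decoded in polynomial time to a satisfying assignment.*

*The costs are uniform on intervals that do not depend on $\Phi$. For $\phi=2$ all costs are uniform on the same interval, which depends on $n$.*

**Proof.** Take the constants of Lemma 2.3 and put

$$n_0=\lfloor n/2\rfloor,\qquad B=\bigl\lfloor c_1(\sqrt n/\phi)^{p/(p+1)}\bigr\rfloor,\qquad m=\Bigl\lceil\frac{\Lambda\phi\sqrt{n_0/48}}{\ell\omega}\Bigr\rceil .$$

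The groups contain at most $3\ell^{p+1}mB=O(\phi\sqrt n\,B^{(p+1)/p})$ variables. This is at most $n/2$ for a small constant $c_1$. For small $c$ we have $B\ge B_0$. Moreover $m$ is of order $\phi\sqrt n\,B^{1/p}$, hence of order $M$. So, for small $c$, the code has at least $cM$ message bits, and $\Phi$ ignores the surplus.

Add $n_0$ variables fixed to 1, and fill up to $n$ with variables fixed to 0. Give all added variables the costs $\nu+U_q/2$. Lemma 2.2 yields (a).

The $q$th cost of the fixed part is $n_0(\nu+1/4)+Db_q$, where $b$ is independent of the costs in the groups. Since $D=\Lambda\sqrt{n_0/48}+O(1)$, the vector $b$ converges in distribution to $Z/\Lambda$, uniformly in $\phi$. Thus $b\in\Omega$ with probability at least $1-\delta/2$ for large $n$. The functions $f$ and $Df_b$ differ by a constant, so Lemma 2.3 yields (b). □

**Corollary 2.5.** *Fix $\delta\in(0,1)$. There is $c'>0$ for which the following hold.*

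(a) *Let $n$ be large and let $\phi$ be an integer with $2\le\phi\le c'\sqrt n$. An algorithm that knows $S$ only through a linear minimization oracle cannot solve every $\phi$-random instance with probability at least $\delta$ in $\exp(c'M)$ calls.*

(b) *Assume rETH. Let $\phi\ge2$ be a fixed integer, or let $\phi=\lceil n^\beta\rceil$ with rational $0<\beta<1/2$. There is an explicitly described family of $\phi$-random instances, with a polynomial single-objective algorithm, such that no algorithm solves each member with probability at least $\delta$ in time $O(\exp(c'M))$.*

**Proof.** Apply Theorem 2.4 with $\delta/2$, and put $k=\lfloor cM\rfloor$.

For (a), let $\Phi$ be the indicator of a uniformly random point of $\{0,1\}^k$. An algorithm making $Q$ calls would find this point, with probability at least $\delta/2$, from $Q$ evaluations of $\Phi$. Hence $(Q+1)2^{-k}\ge\delta/2$.

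For (b), let $\Phi$ be a 3-CNF formula, and take the least $n$ for which $k$ is at least its number of variables. Then $n$ is polynomial, and $M$ is linear, in that number. Generate the digits of the costs as the algorithm asks for them, decode its output, and check the assignment. A satisfiable formula is recognized with probability at least $\delta/2$. For small $c'$, repetition contradicts rETH. □

## 3. Relation to efficient solutions

A solution is *efficient* if no other solution is at least as good in every objective and better in one. MLCO always has an efficient optimum [7, Theorem 3.1]. The expected number of efficient solutions of a $\phi$-random instance is polynomial in $n$ and $\phi$ (Röglin and Teng [18], Moitra and O'Donnell [17]). Nevertheless, listing them can be much harder than solving MLCO.

**Theorem 3.1.** *Fix $\delta\in(0,1)$. There is a family of 2-random instances with a polynomial single-objective algorithm on which, under rETH, listing the efficient solutions with probability at least $\delta$ requires time $\exp(\Omega(n))$. In the oracle model, $\exp(\Omega(n))$ calls are required unconditionally.*

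**Proof.** Use Lemma 2.3 with $\phi=2$, $B=B_0$ and $m=\lfloor n/(3\ell^{p+1}B_0)\rfloor$. Fix the unused variables to 0. The messages now have $\Omega(n)$ bits.

Take any $b\in\Omega$. Since $f_b$ is nondecreasing in each $c^qx$, one of its minimizers is efficient. So, if $\Phi$ is satisfiable, some efficient solution encodes a satisfying message with probability at least $1-\delta/2$. Decode and test the listed solutions, and argue as in Corollary 2.5.

In the oracle model these tests also count as evaluations of $\Phi$. By [17] and Markov's inequality, the true list has polynomial length except with probability $\delta/4$. Longer lists may therefore be discarded. □

## 4. Analysis of branch and bound

Consider any $\phi$-random instance. Split the costs of variable $i$ into their mean and a remainder:

$$u_i=\frac1p\sum_qc_i^q,\qquad v_i=(c_i^1,\dots,c_i^p)-u_i\mathbf 1,\qquad r_i=\|v_i\|\le\sqrt p .$$

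Norms are Euclidean, and almost surely all $r_i$ are positive. With $Vx=\sum x_iv_i$ we have

$$ux\le f(x)\le ux+\|Vx\|. \tag{4.1}$$

We shall count the solutions with $ux\le f^*+1$. The idea is that a large family of cheap solutions contains one with $\|Vx\|$ small. Closing a gap by balancing random columns goes back at least to Dyer and Frieze [10]. Here, however, changing one variable may force changes in all the others, and the variables that can be changed may have very small $r_i$.

A *cube* on an index set $I$ is a family of solutions $x^y$, $y\in\{0,1\}^I$, such that $x^y$ agrees with $y$ on $I$. Nothing is required outside $I$. Its *dimension* is $|I|$, and its *center* is the average of its members. By the Sauer–Shelah lemma [19], a set with no cube of dimension greater than $d$ has at most $(n+1)^d$ elements. The *density* of $A\subseteq\{0,1\}^I$ is $2^{-|I|}|A|$.

In the next two lemmas we condition on the unordered sets $\{c_i^1,\dots,c_i^p\}$. This fixes all $u_i$ and $r_i$. The vectors $v_i$ remain independent, and the entries of each are in uniformly random order. They lie in the hyperplane $E=\mathbf 1^\perp$, and by symmetry

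$$\mathrm Ev_i=0,\qquad\mathrm E\,\langle a,v_i\rangle v_i=\frac{r_i^2}{p-1}\,a\quad\text{for }a\in E. \tag{4.2}$$

We assume that $n$ is large in terms of $p$. The first proof combines a weak probability bound with concentration, as in Frieze [11].

**Lemma 4.1.** *Let $1\le R\le n$ and $2pR\le\sum_{i\in J}r_i\le3pR$. Let $A\subseteq\{0,1\}^J$ have density at least $n^{-2}$, and let $a(y)\in E$, $y\in A$, be fixed vectors of norm at most $R$. With probability at least $1-1/n$,*

$$\min_{y\in A}\Bigl\|a(y)+\sum_{i\in J}y_iv_i\Bigr\|\le C_0\sqrt{R\log n},$$

*where $C_0\ge1$ depends only on $p$.*

**Proof.** Cover the ball of radius $R$ in $E$ by at most $(3n)^p$ unit balls with centers in it. We obtain a center $a$ and a set $A'\subseteq A$ of density at least $\mu:=n^{-2}(3n)^{-p}$ on which $\|a(y)-a\|\le1$. Put

$$H=\min_{y\in A'}\Bigl\|a+\sum_{i\in J}y_iv_i\Bigr\|,\qquad r=\sum_{i\in J}r_i,\qquad Q=\sum_{i\in J}r_i^2\le3p^{3/2}R .$$

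Given the $v_i$, draw independent bits $y_i$ with

$$\Pr(y_i=1\mid v_i)=\frac12-\frac{(p-1)\langle a,v_i\rangle}{r_i\,r}.$$

This number lies in $[0,1]$ because $r\ge2pR$. The pairs $(y_i,v_i)$ are independent. By (4.2), the vector $y$ is uniform on $\{0,1\}^J$ and $\mathrm E\sum y_iv_i=-a$. Applying (1.3) to each entry gives

$$\Pr\Bigl(\Bigl\|a+\sum y_iv_i\Bigr\|>t\Bigr)\le2p\,e^{-t^2/(2pQ)}.$$

Choose $t=C\sqrt{R\log n}$ so that the right side is at most $\mu/2$. Since $\Pr(y\in A')\ge\mu$, we get $\Pr(H\le t)\ge\mu/2$.

Changing $v_i$ changes $H$ by at most $2r_i$. Hence $\Pr(|H-\mathrm EH|\ge t)\le2e^{-t^2/(2Q)}<\mu/2$. It follows that $\mathrm EH\le2t$, and then that $\Pr(H>3t)<\mu/2\le1/n$. The minimum in the statement is at most $H+1$. □

**Lemma 4.2.** *Let $\sqrt n\le R\le n$. Let $(x^y)$ be a fixed cube on $I$ with $\sum_{i\in I}r_i\ge3p^2R$, and let $A\subseteq\{0,1\}^I$ have density at least $1/(n+1)$. With probability at least $1-2pn/R^2-2p/n$, some $y\in A$ satisfies $\|Vx^y\|\le n^{1/(p+1)}$.*

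**Proof.** Put $R_0=R$ and $R_j=C_0\sqrt{R_{j-1}\log n}$. Then $1\le R_j\le R$, and
$$R_p\le C_0^2\,n^{2^{-p}}\log n\le n^{1/(p+1)}.$$
Since $r_i\le\sqrt p$, we can greedily choose disjoint sets $J_1,\dots,J_p\subseteq I$ with $2pR_{j-1}\le\sum_{i\in J_j}r_i\le3pR_{j-1}$. Fix the other bits of $y$ so that the density of $A$ does not decrease. We may then assume that $I=J_1\cup\dots\cup J_p$.

Let $a(y)=\sum_{i\notin I}x_i^yv_i$. For $0\le j\le p$, let $A_j$ be the set of patterns on $J_{j+1}\cup\dots\cup J_p$ that extend to some $y\in A$ with

$$\Bigl\|a(y)+\sum_{i\in J_1\cup\dots\cup J_j}y_iv_i\Bigr\|\le R_j. \tag{4.3}$$

This set does not depend on the vectors $v_i$ in the blocks after $J_j$.

We have $\mathrm E\|a(y)\|^2\le pn$. Two applications of Markov's inequality show that, except with probability $2pn/R^2$, the set $A_0$ contains at least half of $A$. Its density is then at least $\mu_0=1/(2n+2)$. Put $\mu_j=4^{-j}\mu_0$.

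Expose all vectors outside $J_j\cup\dots\cup J_p$, and suppose that $A_{j-1}$ has density at least $\mu_{j-1}$. For at least a fraction $\mu_{j-1}/2$ of the patterns $z$ on the blocks after $J_j$, the set $\{y':(y',z)\in A_{j-1}\}$ has density at least $\mu_{j-1}/2\ge n^{-2}$. Apply Lemma 4.1 to this set, with one vector witnessing (4.3) for each of its members. It shows that $z\in A_j$ with probability at least $1-1/n$.

Except with probability $2/n$, at least half of these patterns $z$ belong to $A_j$. Then $A_j$ has density at least $\mu_j$. After $p$ steps $A_p$ is nonempty, and for $j=p$ the vector in (4.3) is $Vx^y$. □

We now drop the conditioning. Barvinok [3] estimates the size of a family of solutions by optimizing a random linear function over it. We use a small random perturbation of $u$ in a similar way. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the costs.

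**Lemma 4.3.** *Let $P\subseteq[0,1]^n$ be finite and nonempty, and let $F(w)=\min_{z\in P}wz$. Let $\lambda_i\in\{0,1\}$ be a function of the costs of variable $i$. Suppose that $\Pr(\lambda_i=1,\ u_i\in X)\le h|X|$ for all $i$ and all Borel sets $X$, where $|X|$ is Lebesgue measure. For $\sigma>0$ put*

$$\Delta=F(u)-\mathrm E_\xi F\bigl((u_i+\sigma\lambda_i\xi_i)_i\bigr).$$

*Then $\Delta\ge0$ and $\mathrm E\Delta\le nh\sigma^2/2$.*

**Proof.** The first claim follows from concavity. For the second, perturb one coordinate at a time. The other coordinates, perturbed or not, are independent of $(u_i,\lambda_i,\xi_i)$. With them fixed, $F$ is a concave piecewise linear function of the $i$th coordinate $t$, with slopes in $[0,1]$. It is therefore an affine function minus $\sum_j\alpha_j(t-t_j)_+$, where $\alpha_j\ge0$ and $\sum\alpha_j\le1$.

Its value at $t$ exceeds the average of its values at $t\pm\sigma$ by $\frac12\sum_j\alpha_j(\sigma-|t-t_j|)_+$. The integral of this expression over $t$ is at most $\sigma^2/2$. Each coordinate thus contributes at most $h\sigma^2/2$. □

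**Theorem 4.4.** *For every nonempty $S\subseteq\{0,1\}^n$, every $\phi$-random instance on $S$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the set*

$$T=\{x\in S:\ ux\le f^*+1\}$$

*has at most $(n+1)^{CM/\delta}$ elements.*

**Proof.** Let $K=C_1/\delta$, where $C_1$ is large in terms of $p$. Since $M\ge\sqrt n$, the assertion is trivial if $K>\sqrt n$ or if $n$ is bounded. Otherwise put

$$R=K\sqrt n,\qquad\eta=\sqrt n/M,\qquad\varepsilon=n^{1/(p+1)},\qquad k=\lceil(3p^2+4)KM\rceil .$$

By (1.2),

$$n(\phi\eta)^p=M,\qquad\sqrt{n\phi\varepsilon}\le M. \tag{4.4}$$

If $S$ has no cube of dimension $k$, the Sauer–Shelah lemma finishes the proof. Otherwise let $F_k(w)$ be the minimum of $wz$ over the centers $z$ of all such cubes, and let $F_0(w)=\min_{x\in S}wx$. Choose a cube $(x^y)$ on $I$ attaining $F_k(u)$. Ties are always broken by a fixed rule.

*Step 1: a first bound on $f^*$.* A minimizer $x$ of $ux$ is determined by the unordered costs, so $\mathrm E\|Vx\|^2\le pn$. By (4.1), except with probability $p/K^2$,

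$$f^*\le F_0(u)+R. \tag{4.5}$$

*Step 2: variables with small $r_i$.* Let $\lambda_i$ be the indicator of $r_i\le\eta$, and let $N=\sum_{i\in I}\lambda_i$. The costs of variable $i$ have joint density at most $\phi^p$. Hence Lemma 4.3 applies with $h=\sqrt p\,\phi^p(2\eta)^{p-1}$. Take $F=F_0$ and $\sigma=\eta$. By (4.4),
$$\mathrm E\Delta\le C\eta\,n(\phi\eta)^p=C\sqrt n,$$
so $\Delta\le R$ except with probability $C/K$.

For $i\in I$ let $y_i=1$ exactly when $\xi_i=-1$. Then $y$ is uniform and independent of the signs outside $I$. The perturbed cost of $x^y$ has expectation $F_k(u)-\eta N/2$ over the signs. Therefore, when $\Delta\le R$,

$$\eta N/2\le F_k(u)-F_0(u)+R. \tag{4.6}$$

*Step 3: a sharper bound on $f^*$.* We claim that, except with probability $C/K$,

$$f^*\le F_k(u)+1+\varepsilon. \tag{4.7}$$

If $F_k(u)\ge F_0(u)+R$, this follows from (4.5). Otherwise (4.6) gives $N\le4R/\eta=4KM$, and so
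$$\sum_{i\in I}r_i\ge(k-N)\eta\ge3p^2R.$$
The numbers $ux^y$ are nonnegative and have mean $F_k(u)\le n$. By Markov's inequality, the set $A=\{y:ux^y\le F_k(u)+1\}$ has density at least $1/(n+1)$.

The cube, the set $A$, the case distinction and the event (4.6) are all determined by the unordered costs. We may therefore apply Lemma 4.2, which together with (4.1) gives (4.7).

*Step 4: cubes in $T$.* Apply Lemma 4.3 to $F_k$ with all $\lambda_i=1$, $h=p\phi$ and $\sigma=\sqrt{\varepsilon/(n\phi)}$. Call the resulting difference $\Delta'$. Then $\mathrm E\Delta'\le p\varepsilon/2$, so $\Delta'\le K\varepsilon$ except with probability $p/(2K)$.

Fix costs for which this bound and (4.7) hold. Suppose that $T$ contains a cube of dimension $d>k$. On $d-k$ of its indices, set $y_i=1$ exactly when $\xi_i=-1$, and leave the other $k$ bits free. This gives a cube of dimension $k$. Its center $z$ depends only on those $d-k$ signs, and it satisfies $uz\le f^*+1$ and $\mathrm E_\xi\,\xi z=-(d-k)/2$. Hence

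$$F_k(u)-\Delta'\le f^*+1-\sigma(d-k)/2 .$$

By (4.7) and (4.4),
$$d-k\le2(K+3)\varepsilon/\sigma=2(K+3)\sqrt{n\phi\varepsilon}\le2(K+3)M.$$

Thus every cube in $T$ has dimension at most $CKM$, and the Sauer–Shelah lemma bounds $|T|$. The exceptional probabilities add up to at most $C/K$, which is at most $\delta$ for large $C_1$. □

Best-first branch and bound keeps a list of nonempty subproblems that partition $S$, and selects one with the least bound $L_1$. If all its variables are fixed, its solution is optimal. Otherwise it is split by fixing some free variable to 0 and to 1.

**Corollary 4.5.** *On every $\phi$-random instance, with probability at least $1-\delta$, best-first branch and bound creates at most $(n+1)^{CM/\delta}$ nodes, however the branching variables are chosen. If every rational linear function can be minimized over $S$ in polynomial time, then MLCO can be solved in time $n^{O(1)}(n+1)^{CM/\delta}$ with probability at least $1-\delta-2^{-n}$.*

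**Proof.** Some subproblem on the list contains an optimum. So every subproblem $S'$ that is split has $L_1(S')\le f^*$. Taking $\pi_q=1/p$ in (1.1) shows that $S'$ meets $T$. Subproblems of the same depth are disjoint, so at most $n|T|$ are split.

For the second claim, list the solutions in increasing order of $ux$ by Lawler's method [15]. This takes $O(n)$ linear minimizations per solution, with variables fixed by large weights. Stop when $ux$ reaches the least value of $f$ found so far. By (4.1) that value is optimal.

It remains to bound the precision. For $x\ne x'$, each difference $c^qx-c^{q'}x'$ has density at most $\phi$. With probability at least $1-2^{-n}$, all values of $f$ are therefore separated by at least $2^{-3n}/(2p^2\phi)$. Rounding the costs to $O(n+\log\phi)$ digits then preserves the optimal solution, and every listed solution except possibly the last lies in $T$. □

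The same ranking method applies to the $s$-$t$ cuts of a connected graph, which can be ranked in polynomial time per cut for nonnegative costs [12]. So the problem of Theorem 2.1 can be solved, with any prescribed probability less than 1, in time subexponential in the number of edges.

Corollaries 2.5 and 4.5 determine the exponent for the class of $\phi$-random instances up to a factor $\log n$. The matching lower bound uses intervals whose left endpoint is small and positive. For costs uniform on exactly $[0,1]$ we have proved the upper bound and Theorem 2.1, but not that the exponent is best possible.
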